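# Jordan Centers as Infection Source Estimators in Trees and Block Graphs: Exact Conditions for Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator of the source of an infection is most useful when it needs neither the spreading model nor its parameters. Luo, Tay and Leng proposed the Jordan center as such an estimator under the most likely infection path criterion, for the SI, SIR, SIRI and SIS models on trees without leaves. Their SIS result requires a regular tree with identical nodes, and they left other topologies open. We prove optimality of the Jordan center for all four models on every tree, and more generally on every block graph, with node-dependent parameters and partial observations allowed. For identical nodes we find the exact parameter range. If $p$, $q$ and $r$ are the probabilities of becoming infected, staying infected and becoming infected again, then a Jordan center is always optimal if and only if $p(1-q)\le 1-p$ and $r(1-q)\le q$. We also show that block graphs are the largest class on which the result holds, among classes closed under taking connected induced subgraphs and attaching leaves, and that it fails for the SIRS model.

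## I. Introduction

A disease, a rumor or a computer virus that passes at random between neighboring nodes of a network is called an infection. In the Susceptible-Infected (SI) model a node keeps the infection permanently. In the Susceptible-Infected-Recovered (SIR) model it can recover for good, in the SIRI model it can also relapse, and in the SIS model it can be reinfected by its neighbors. Given the nodes infected at one unknown time, we wish to estimate where the infection began.

Shah and Zaman [2] studied maximum likelihood source estimation in the SI model. Zhu and Ying [3] introduced the most likely infection path (MLIP) criterion. They showed that, for the SIR model on a tree without leaves, it selects a Jordan center, that is, a node whose largest distance to an infected node is smallest. This was extended to partial observations in [4] for SIR and in [5] for SI, and to the SIS model with $p=q$ on regular trees in [6]. Under other criteria and spreading models, [7] treats trees and random graphs, and [8] treats finite trees and graphs with cycles. A recent review is [9].

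The closest work is that of Luo, Tay and Leng [1]. Their Theorem 1 states that a Jordan center is an optimal MLIP estimator for the SI, SIR and SIRI models on trees without leaves, under bounds on the parameters. For the SIS model it requires a regular tree, identical nodes and $p\le q$, and more general topologies are posed as an open problem. We know of no later result that removes these restrictions.

Our contributions are as follows.

(i) We prove optimality of the Jordan center for all four models on arbitrary block graphs, which are networks of cliques joined at single nodes in a tree-like pattern (Theorem 1). They include all trees, regular or not, with or without leaves. The SIS model may be heterogeneous, and $p>q$ is allowed.

(ii) For identical nodes, we show that our condition on the parameters is also necessary (Theorem 2).

(iii) We show that the class of block graphs cannot be enlarged (Theorem 3), and that the SIRS model cannot be added to the four models (Proposition 3).

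(iv) Apart from degenerate parameter values, our Theorem 1 contains every case of [1, Theorem 1] except the SIR model with unequal infection probabilities. We show that this case is false as stated (Proposition 4).

We follow the plan of [3], also used in [1]: shorten the elapsed time, compare neighboring sources, and descend to a center. In the SIS model a child can reinfect its parent, so subtrees cannot be treated separately. The proofs in [1], [6] deal with this by using regularity to determine the first infection times of a most likely path. We instead take an arbitrary path, delay part of its leading front by one time slot, and delete the rest of the front. This can lower the probability contributed by a node, and we show that each such loss is repaid among its descendants.

Section II gives the model and the assumptions. Section III contains the optimality results and Section IV their converses. Section V concludes, and the longer proofs are in the appendices.

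## II. Problem Formulation

### A. Infection Spreading Model

We use the models of [1]. The network is a connected graph $G=(V,E)$, finite or infinite, with finite degrees. As in [1], an *infinite tree* is a tree whose degrees are all at least two.

A node is *healthy*, *infected* or *recovered*. (Healthy covers both the susceptible and the non-susceptible state of [1].) At time 0 the source is infected and all other nodes are healthy. A node is *exposed* at time $\tau$ if at least one of its neighbors is infected at time $\tau-1$. Given the states at time $\tau-1$, the nodes update independently as follows.

1. A healthy node $x$ that is exposed becomes infected with probability $p_x\in(0,1)$. In all other cases it stays healthy.
2. An infected node $x$ stays infected with probability $q_x\in(0,1]$. Otherwise it becomes healthy in the SIS model, and recovered in the SIRI model.
3. A recovered node $x$ becomes infected with probability $r_x\in[0,1]$, whether or not it is exposed. Otherwise it stays recovered.

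The SIR model is the SIRI model with $r_x=0$, and the SI model is the SIR model with $q_x=1$. **In the SIS model we set $r_x=p_x$.** The network is *homogeneous* if the parameters do not depend on $x$, and we then write $p,q,r$.

**Assumption 1.** The graph $G$ is a *block graph*: each of its blocks (bridges and maximal 2-connected subgraphs) is a clique.

Let $\alpha=\inf_x p_x$ and $\beta=\sup_x p_x$. Let $\epsilon=1-\alpha$ if $G$ is an infinite tree, and $\epsilon=1$ otherwise. Define
$$
\lambda=\sup_x\max\Big\{1-r_x,\ \frac{r_x(1-q_x)}{q_x}\Big\},
\qquad
\delta=\begin{cases}
\epsilon & \text{(SI)},\\
\max\{\lambda,\ \sup_x q_x\} & \text{(SIR, SIRI)},\\
\max\big\{\lambda,\ \lambda\sup_x \frac{q_x}{1-p_x}\big\} & \text{(SIS)}.
\end{cases}
$$

**Assumption 2.** We have
$$\epsilon\beta(1-q_x)\le 1-p_x\quad\text{for all }x\in V, \tag{1}$$
$$\delta^2\le\alpha/\beta. \tag{2}$$

In particular $\delta\le1$ and $\lambda\le 1$. On an infinite tree, Assumption 2 compares with the assumptions of [1] as follows.

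- For SI, it is their condition $\beta\le\alpha/(1-\alpha)^2$.
- For SIRI, they require (2) and $(1-\alpha)(1-q_x)\le1-\beta$. The latter implies (1).
- For SIR, it holds exactly when $\alpha=\beta$. The case $\alpha<\beta$ is the subject of Proposition 4.
- For SIS, they require homogeneity and $p\le q$. Assumption 2 holds, for example, whenever $p_x=p$ and the $q_x\ge p$ are arbitrary, since then $\lambda=1-p$.

### B. Most Likely Infection Path Source Estimator

An *infection path* from $s$ with *elapsed time* $t$ is a sequence $X=(X_0,\dots,X_t)$ of sets of infected nodes, with $X_0=\{s\}$, whose probability $P_s(X)$ is positive. We observe a finite non-empty set $V_{\mathbf i}$, and $X$ is *consistent* if $X_t=V_{\mathbf i}$. Let
$$M(s)=\sup\{P_s(X): X\text{ is a consistent path from }s\},$$
where all elapsed times are allowed and the supremum of the empty set is 0. An *optimal source* under the MLIP criterion is a maximizer of $M$.

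### C. Some Notations and Definitions

Let $d$ be the graph distance. The *infection range* of $s$ is $t_s=\max_{x\in V_{\mathbf i}}d(s,x)$, and a *Jordan center* is a node that minimizes it. A consistent path from $s$ has elapsed time at least $t_s$.

Suppose that a block graph is rooted at $u$, and call $|x|=d(u,x)$ the *depth* of $x$. Each block has a unique node nearest to $u$. The other nodes of the block form a *family*. They are *children* of that node and *siblings* of one another. Each $x\ne u$ lies in exactly one family $F(x)$. Its neighbors are its parent $\mathrm{pa}(x)$, its siblings and its children, at depths $|x|-1$, $|x|$ and $|x|+1$ respectively. We put $F(u)=\{u\}$.

Let $D(x)$ consist of $x$ and its descendants, and let
$$B(x)=\bigcup_{y\in F(x)}D(y)$$
be the *branch* of $x$. In a tree there are no siblings, and $B(x)=D(x)$.

## III. Single Source Estimation for Block Graphs

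### A. Most Likely Elapsed Time

We first show that the elapsed time can be taken as small as possible. The proof is in Appendix B and uses the delay construction of Appendix A.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold. For every consistent path from $u$ with elapsed time $t>t_u$, there is a consistent path from $u$ with elapsed time $t-1$ and at least the same probability. Hence $M(u)$, if positive, is attained at elapsed time $t_u$.*

### B. Source Associated With the Most Likely Infection Path

Two delays move the source to a neighbor with smaller infection range. The proof is in Appendix C.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold. If $u$ and $v$ are neighbors and $t_v<t_u$, then $M(v)\ge M(u)$.*

**Theorem 1.** *Consider the SI, SIR, SIRI or SIS model under Assumptions 1 and 2. For every $V_{\mathbf i}$, at least one Jordan center of $V_{\mathbf i}$ is an optimal source.*

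*Proof.* Let $c$ be a Jordan center and let $u$ be a node that is not. Root $G$ at $u$, and let $v$ be the child of $u$ with $c\in D(v)$. If $x\in V_{\mathbf i}\cap D(v)$, then $d(v,x)=d(u,x)-1<t_u$. If $x\in V_{\mathbf i}\setminus D(v)$, then every route from $c$ to $x$ passes through $v$, so $d(v,x)\le t_c<t_u$. Thus $t_v<t_u$, and $M(v)\ge M(u)$ by Proposition 2.

Repeating this step leads to a Jordan center $c'$ with $M(c')\ge M(u)$. There are finitely many Jordan centers, so one of them maximizes $M$. ∎

The argument also covers partial observations, studied for the SIR and SI models in [4], [5]. Suppose that each $x\in X_t$ is reported independently with probability $\theta_x$, and that $V_{\mathbf i}$ is the reported set. The MLIP criterion then maximizes
$$P_s(X)\prod_{x\in V_{\mathbf i}}\theta_x\prod_{x\in X_t\setminus V_{\mathbf i}}(1-\theta_x)\tag{3}$$
over paths with $X_t\supseteq V_{\mathbf i}$.

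**Corollary 1.** *If Assumption 2 holds with $\epsilon$ replaced by 1, then Theorem 1 holds for the criterion (3), for all values of the $\theta_x$.*

The proof is at the end of Appendix C.

## IV. The Limits of Universality

We say that the Jordan center is *optimal on $G$* if, for every $V_{\mathbf i}$, some Jordan center is an optimal source. The next three results are proved in Appendix D.

### A. The Exact Range of Parameters

**Theorem 2.** *Fix one of the four models and homogeneous parameters with $r<1$. The following are equivalent.*

*(a) The parameters satisfy*
$$p(1-q)\le 1-p\qquad\text{and}\qquad r(1-q)\le q. \tag{4}$$

*(b) The Jordan center is optimal on every block graph.*

*(c) The Jordan center is optimal on every finite tree.*

*If the second inequality in (4) fails, there is also an infinite tree on which the Jordan center is not optimal.*

For the SIS model, (4) reads
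$$q\ge\max\Big\{\frac{p}{1+p},\ 2-\frac1p\Big\}.$$
This is strictly weaker than $q\ge p$ for every $p$. For instance, at $p=1/2$ the threshold is $q=1/3$.

### B. The Exact Class of Networks

**Theorem 3.** *Let $\mathcal G$ be a class of connected graphs that is closed under taking connected induced subgraphs and under attaching a new leaf. The Jordan center is optimal on all members of $\mathcal G$, for all four models and all homogeneous parameters satisfying (4), if and only if every member of $\mathcal G$ is a block graph.*

### C. Two Models in Which the Jordan Center Fails

In the SIRS model, a recovered node cannot become infected directly. Instead it becomes healthy with probability $\gamma\in(0,1]$ in each slot. An infection path now records all three states.

**Proposition 3.** *For the homogeneous SIRS model with any $p,q\in(0,1)$ and any $\gamma$, there is a finite tree on which the Jordan center is not optimal.*

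For the SIR model, [1, Theorem 1] assumes only that $q_x\le\sqrt{\alpha/\beta}$. The following result, proved in Appendix E, shows that this is not sufficient.

**Proposition 4.** *Let $0<\alpha<\beta<1$ and $0<q<1$. Consider the SIR model on the 3-regular tree with $q_x=q$ for all $x$, $p_u=\alpha$ at one node $u$, and $p_x=\beta$ elsewhere. The Jordan center is not optimal on this network.*

## V. Conclusion

We have extended the optimality of the Jordan center under the SI, SIR, SIRI and SIS models to all trees and block graphs, and found the exact parameter range for homogeneous networks. Some questions remain. Our heterogeneous condition is only shown to be sufficient. The counterexample for the first inequality in (4) uses leaves, so the SIS model may allow a larger range on infinite trees. The proof of Theorem 3 uses the SIR model, so a single other model may allow more networks. We have not treated multiple sources.

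## Appendix A: Delaying the Front of an Infection Path

Assumptions 1 and 2 hold throughout Appendices A–C. For the SIRI model on a tree, the construction below is essentially the inductive time shift of [1], [3] performed at all nodes at once, and the ratios $q_x$, $1-r_x$ and $r_x(1-q_x)/q_x$ already appear in [1]. The new elements are those that handle reinfection and cliques.

### A. Construction

Let $X$ be an infection path from $u$ with elapsed time $t\ge1$, and root $G$ at $u$. We delay $X$ on a set $T$ chosen in one of two ways.

- **(D1)** $T=V$.
- **(D2)** $T=V\setminus B(v)$, where $v$ is a child of $u$ with $v\in X_1$.

From now on in this appendix, only nodes of $T$ count as children or descendants, so that $B(u)=D(u)=T$.

Call time $|x|+k$ the *level* $k$ of node $x$, and let
$$L_k=\{x\in T:\ |x|+k\le t,\ x\in X_{|x|+k}\}.$$
No node is infected at a negative level, so $L_0$ is the leading front. We use three facts. The last two follow from the first, because a first infection requires exposure.

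- **(F1)** A node of $T$ is exposed at level $k$ exactly when its parent is in $L_k$, a sibling is in $L_{k-1}$, or a child is in $L_{k-2}$. In (D2), the root can also be exposed by a node of $F(v)$.
- **(F2)** If $x\in L_0\setminus\{u\}$, then $\mathrm{pa}(x)\in L_0$.
- **(F3)** If $x\notin L_1$ has a child in $L_1$, then it has a child in $L_0$, and hence $x\in L_0$.

Let $Z=L_1\cup(L_0\cap L_2)$ in the SIS model, and $Z=L_0\cup L_1$ in the other models. Split $L_0\setminus L_1$ into a *shifted* set and a *deleted* set:
$$
S=\{x\in L_0\setminus L_1:\ |x|\le t-2,\ B(x)\cap Z\ne\emptyset\},
\qquad Q=L_0\setminus(L_1\cup S).
$$
The *delayed sequence* $\tilde X=(\tilde X_0,\dots,\tilde X_t)$ is defined on $T$ by the level sets
$$\tilde L_0=\emptyset,\qquad \tilde L_1=L_1\cup S,\qquad \tilde L_k=L_k\quad(k\ge2).$$
In (D2), $\tilde X$ agrees with $X$ outside $T$, except that $v$ is added to $\tilde X_0$.

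**Lemma A.1.**

*(a) If $x\in\tilde L_1\setminus\{u\}$, then $\mathrm{pa}(x)\in\tilde L_1$. In the SIS model, $D(x)\cap Z\ne\emptyset$ implies $x\in\tilde L_1$.*

*(b) $\tilde X_t=X_t\setminus\{x\in T:|x|=t\}$.*

*(c) In (D2), $\tilde X$ is an infection path from $v$. In (D1), if $\tilde X_t\neq\emptyset$, then $(\tilde X_1,\dots,\tilde X_t)$ is an infection path from $u$.*

*Proof.* (a) Suppose that $y=\mathrm{pa}(x)$ is not in $L_1$. Then $y\in L_0$ by (F2) or (F3), and $|y|\le t-2$. The branch $B(x)$ meets $Z$ and is contained in $B(y)$, so $y\in S$. For the second claim, the definition of $S$ gives $L_0\cap L_2\subseteq\tilde L_1$ in every model. In the SIS model we therefore have $Z\subseteq\tilde L_1$, and the first claim applies.

(b) The infections added in $T$ occur before time $t$. Those removed at time $t$ are exactly the ones at depth $t$.

(c) We check that a healthy node that becomes infected in $\tilde X$ is exposed.

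- At level 1 this follows from (a) for $x\ne u$. In (D2), $u$ is exposed by $v$.
- At level 2, a node of $L_0\cap L_2$ is already infected at level 1 in $\tilde X$. A node of $L_2\setminus L_0$ has no child in $L_0$, so it loses no exposure at this level.
- At higher levels no exposure is lost.
- Outside $T$, the only exposures affected by the removal of $u$ from $X_0$ are those of $F(v)$ at time 1. Node $v$ is now infected at time 0 and exposes its siblings.

No relapse is turned into a first infection. Indeed, outside the SIS model the nodes of $Q$ have depth at least $t-1$, so they are never infected in $\tilde X$. Every transition probability of a node $x$ in $\tilde X$ is therefore one of $1,p_x,1-p_x,q_x$, or already occurs in $X$, and so is positive.

The only exception to the exposure check is $v$ at time 0 in (D2), and $u$ at time 1 in (D1). In (D1) we have $\tilde X_0=\emptyset$ and $\tilde X_1\subseteq\{u\}$. The earliest infection in $\tilde X$ is unexposed, so $\tilde X_t\ne\emptyset$ forces $\tilde X_1=\{u\}$. ∎

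### B. Comparison at One Node

Let $w_x(X)$ be the product of the transition probabilities of node $x$ along $X$, with an additional factor $p_x$ if $x$ is the source. Thus every passage from healthy to infected contributes $p_x$, and a path from $s$ has weight
$$W(X)=\prod_x w_x(X)=p_sP_s(X). \tag{5}$$
In (D1) we assume that $\tilde X_t\neq\emptyset$, and the empty slot $\tilde X_0$ contributes nothing. Put
$$\rho(x)=\frac{w_x(X)}{w_x(\tilde X)},\qquad \rho(A)=\prod_{x\in A}\rho(x).$$

**Lemma A.2.** *Let $x\in T$.*

*(a) If $x\notin L_0$, then $\rho(x)\le1$. Suppose also that $|x|\le t$ and $\mathrm{pa}(x)\in L_0$. Then $\rho(x)\le1-p_x$ if $x\in L_1$, or if neither the parent nor a sibling of $x$ is in $S$.*

*(b) If $x\in Q$, then $\rho(x)=p_x$ when $|x|=t$, and $\rho(x)\le p_x(1-q_x)/(1-p_x)$ otherwise. If also $\mathrm{pa}(x)\in Q$, then $\rho(x)\le1$.*

*(c) If $x\in S$, then $\rho(x)\le1$. If moreover $x\in Z$ or $x$ has a child in $L_1$, then $\rho(x)\le\lambda$.*

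*(d) If $x\in L_0\cap L_1$, then $\rho(x)=q_x$, unless the model is SIS and $x$ has a child in $S$ but none in $L_1$. In that case $\rho(x)\le q_x/(1-p_x)$.*

*Proof.* Exposure affects the weight only when a healthy node stays healthy. The factor is then $1-p_x$ if the node is exposed and 1 if not. To bound $\rho$ from above it is therefore enough to account for *new* exposures, those present in $\tilde X$ but not in $X$. By (F1), no node of $T$ is exposed at level 0 in $\tilde X$, and a new exposure of $x$ can occur only

- at level 1, if $\mathrm{pa}(x)\in S$ or $x=u$;
- at level 2, if a sibling is in $S$;
- at level 3, if a child is in $S$ and no child is in $L_1$.

(a) The states of $x$ are unchanged, and $x$ has no child in $L_0$. If $|x|>t$ or $\mathrm{pa}(x)\notin L_0$, then $\rho(x)=1$, since in the latter case no sibling is in $L_0$ either. Otherwise $X$ has a factor $1-p_x$ at level 0, which disappears.

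At most one new exposure occurs. One at level 2 requires a sibling in $S\subseteq L_0$, and that sibling already exposed $x$ at level 1 in $X$. Hence $\rho(x)\le1$. If $x\in L_1$, exposure at levels 1 and 2 does not affect the weight. If neither the parent nor a sibling is in $S$, there is no new exposure. In both cases $\rho(x)\le1-p_x$.

(b) If $|x|=t$, the factor $p_x$ is replaced by 1. Otherwise levels 0 and 1 contribute $p_x(1-q_x)$ in $X$. In $\tilde X$ they contribute at least $1-p_x$, and exactly 1 if $\mathrm{pa}(x)\in Q$.

Further levels exist only if $|x|\le t-2$. Then $B(x)\cap Z=\emptyset$ and the model is SIS. No sibling or child of $x$ is in $S$, because their branches are contained in $B(x)$. So $x$ has the same states from level 1 on, and no further new exposure.

(c) If $x\in L_2$, levels 0, 1 and 2 contribute $p_x(1-q_x)r_x$ in $X$ and $p_xq_x$ in $\tilde X$. Later factors agree, so $\rho(x)=r_x(1-q_x)/q_x\le\lambda$.

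Let $x\notin L_2$. The three levels contribute $p_x(1-q_x)f$ in $X$, where $f$ is the factor at level 2, and $p_x(1-q_x)$ in $\tilde X$. Outside the SIS model, later factors agree and $\rho(x)=f=1-r_x\le\lambda$.

In the SIS model we have $x\notin Z$, and only the factor at level 3 can change. A new exposure there requires a child in $S\subseteq L_0$. That child makes $f=1-p_x$, so $\rho(x)\le1$. If $x$ has a child in $L_1$, there is no new exposure at level 3, while $f=1-p_x$ by (F3). Then $\rho(x)=1-p_x\le\lambda$.

(d) Levels 0 and 1 contribute $p_xq_x$ in $X$ and $p_x$ in $\tilde X$. The only other possible change is a new exposure at level 3. It matters only in the SIS model, where it costs at most a factor $1-p_x$. ∎

### C. Comparison on Branches

The exceptional ratio in Lemma A.2(d) can exceed 1. We now show that the descendants of the node compensate for it.

**Lemma A.3.** *Suppose that $\epsilon=1$, or that $X_t$ contains no node of $T$ at depth $t$. For every $x\in T$:*

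*(a) $\rho(D(x))\le1$;*

*(b) if $x\in Q$, then $\rho(D(x))\le p_x/\beta$;*

*(c) if $x\in S$ and $D(x)\cap Z\ne\emptyset$, then $\rho(D(x))\le\lambda$;*

*(d) if $x\in L_0\cap L_1$, then $\rho(D(x))\le\delta$;*

*(e) if $x\in L_0\setminus Q$, then $\rho(B(x))\le\delta$.*

*Proof.* We begin with an observation for infinite trees with $\epsilon=1-\alpha$.

($*$) If $x\in L_0$ and $D(x)\cap S=\emptyset$, then some $y\in D(x)\setminus L_0$ has $\rho(y)\le\epsilon$.

Indeed, a deepest node of $D(x)\cap L_0$ has depth less than $t$ and has a child $y$. This child has no siblings, so Lemma A.2(a) gives $\rho(y)\le1-p_y\le\epsilon$.

We first prove (b). If $|x|=t$, then $\rho(D(x))=p_x\le p_x/\beta$. Let $|x|<t$. By Lemma A.1(a), $D(x)$ does not meet $\tilde L_1$, so $D(x)\cap L_0\subseteq Q$. By (F2) and Lemma A.2(a),(b), every proper descendant of $x$ has ratio at most 1. Using ($*$) when $\epsilon<1$, and then (1), we get
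$$\rho(D(x))\le\frac{\epsilon\,p_x(1-q_x)}{1-p_x}\le\frac{p_x}{\beta}.$$

We prove (a), (c) and (d) together by induction on decreasing depth. Nodes deeper than $t$ have ratio 1. Assume the claims for the children of $x$.

For (c), if $x\in Z$ or $x$ has a child in $L_1$, apply Lemma A.2(c) to $x$ and (a) to its children. Otherwise the model is SIS, and some child $y\notin L_1$ has $D(y)\cap Z\ne\emptyset$. By Lemma A.1(a) we have $y\in S$, so $\rho(D(y))\le\lambda$. Since $\rho(x)\le 1$, claim (c) follows.

For (d), consider first the SI model. There $S=\emptyset$, all nodes of $Q$ have depth $t$, and every ratio is at most 1. So $\rho(D(x))\le\epsilon=\delta$, using ($*$) when $\epsilon<1$.

In the other models $q_x\le\delta$. (For SIS this holds because $\lambda\ge1-p_x$.) Only the exceptional case of Lemma A.2(d) remains. There $x$ has a child in $S$, whose branch meets $Z$, so some child $y$ has $D(y)\cap Z\ne\emptyset$. No child is in $L_1$, so $y\in S$ by Lemma A.1(a). By (c),
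$$\rho(D(x))\le\frac{q_x}{1-p_x}\,\lambda\le\delta.$$

Claim (a) follows from (b) if $x\in Q$, and from (d) if $x\in L_0\cap L_1$. In the other cases $\rho(x)\le1$, and we apply (a) to the children. This completes the induction.

For (e), by (a) it suffices to find $y\in F(x)$ with $\rho(D(y))\le\delta$. If $x\in L_1$, take $y=x$. Otherwise $x\in S$, so the model is not SI and $\lambda\le\delta$. In the SIR and SIRI models $x\in Z$, and we again take $y=x$.

In the SIS model, choose $y\in F(x)$ with $D(y)\cap Z\neq\emptyset$, so that $y\in\tilde L_1$. If $y\in S$ use (c), and if $y\in L_0\cap L_1$ use (d). If $y\in L_1\setminus L_0$, then $\mathrm{pa}(y)=\mathrm{pa}(x)\in L_0$, and Lemma A.2(a) gives $\rho(D(y))\le1-p_y\le\lambda$. ∎

## Appendix B: Proof of Proposition 1

Let $X$ be a consistent path from $u$ with $t>t_u$, and apply (D1). No node of $V_{\mathbf i}$ has depth $t$. By Lemma A.1, $(\tilde X_1,\dots,\tilde X_t)$ is a consistent path from $u$ with elapsed time $t-1$. By Lemma A.3(a), $W(X)/W(\tilde X)=\rho(D(u))\le1$, and (5) gives the first claim. The second follows because there are finitely many paths from $u$ with elapsed time $t_u$. ∎

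## Appendix C: Proofs of Proposition 2 and Corollary 1

If $t_v=0$, then $V_{\mathbf i}=\{v\}$ and $M(v)=1$. We may therefore assume that $t_v\ge1$ and $M(u)>0$. By Proposition 1, some consistent path $X$ from $u$ with $t=t_u=t_v+1$ has $P_u(X)=M(u)$.

Root $G$ at $u$. A node outside $D(v)$ is at least as far from $v$ as from $u$, so all nodes of $V_{\mathbf i}$ at depth $t$ lie in $D(v)$. There is at least one such node, and by (F2) its ancestors are infected at level 0. Hence $v\in X_1$, and some child $v'$ of $v$ is in $X_2$. Let $C$ be the set of children of $v$, and put
$$\kappa=q_v\prod_{x\in C}(1-p_x).$$

**First delay.** Apply (D2) and call the result $Y$. By Lemma A.1, $Y$ is a consistent path from $v$ with elapsed time $t$.

Outside $T$, node $v$ acquires the factor $q_v$, and each $x\in C$ acquires the factor $1-p_x$ at time 1. The siblings of $v$ are exposed at times 1 and 2 in both paths, and $u$ is infected at the same times from time 2 on. No other factor outside $T$ changes, so
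$$W(X)=\kappa^{-1}\rho(T)\,W(Y). \tag{6}$$

**Second delay.** Root $G$ at $v$ and apply (D1) to $Y$, using primes for the resulting objects. Since $t>t_v$, we obtain a consistent path $\tilde Y$ from $v$.

The root $v$ lies in $L_0'\cap L_1'$ and has the child $v'\in L_1'$. So $\rho'(v)=q_v$ by Lemma A.2(d). The children of $v$ are now the nodes of $C$ and of $F'(u)$. The set $C$ is a union of families and does not meet $L'_0$. By Lemmas A.2(a) and A.3(a), each $x\in C$ has $\rho'(D'(x))\le1-p_x$. Therefore $W(Y)\le\kappa\,\rho'(B'(u))\,W(\tilde Y)$, and (6) gives
$$W(X)\le\rho(T)\,\rho'(B'(u))\,W(\tilde Y). \tag{7}$$

Both ratios in (7) are at most 1. If $u\in Q$ or $u\in Q'$, one of them is at most $p_u/\beta$ by Lemma A.3(a),(b). Otherwise $u\in Y_1$, so $u\in L_0'\setminus Q'$. Both ratios are then at most $\delta$ by Lemma A.3(e), and $\delta^2\le\alpha/\beta\le p_u/\beta$. In every case, (5) and (7) give
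$$M(u)=\frac{W(X)}{p_u}\le\frac{W(\tilde Y)}{\beta}\le P_v(\tilde Y)\le M(v).$$
This proves Proposition 2. ∎

For Corollary 1, apply the same delays to paths with $X_t\supseteq V_{\mathbf i}$. Lemma A.3 applies because $\epsilon=1$. Each delay used in Appendices B and C adds no node to the final set and removes only nodes outside $V_{\mathbf i}$. The reporting factors in (3) therefore cannot decrease. If $V_{\mathbf i}=\{v\}$, the path of elapsed time 0 attains the largest possible value $\theta_v$. Both propositions, and hence Theorem 1, hold for (3). ∎

## Appendix D: Proofs of Theorem 2, Theorem 3 and Proposition 3

### A. A Common Construction

Each counterexample starts from a finite graph $G_0$ with a node $c$ and a pendant path $c,y_1,\dots,y_R$. The set $V_{\mathbf i}$ meets this path only in $y_R$. Its other nodes are within distance $R$ of $c$, and one of them is at distance exactly $R$. Hence $c$ is the only Jordan center.

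We also choose a set $H\supseteq\{c,y_1,\dots,y_R\}$ of nodes at which infection is made costly. Fix $m$ with $\max\{p,1-p\}^m\le(1-p)^2$. Form $G_N$ by attaching $N$ new neighbors, called *guards*, to each node of $H$, and $m$ leaves to each guard.

For a consistent path from a node of $G_0$, let $n_x$ be the number of times $\tau<t$ at which $x$ is infected. Define the *cost* of the path as $\nu=\sum_{x\in H}\min\{n_x,2\}$.

**Lemma D.1.** *In each homogeneous model, including SIRS, the guards and their leaves contribute a factor at most $(1-p)^{N\nu}$ to the probability of the path. Equality holds if no guard is ever infected and $n_x\le1$ for all $x\in H$.*

*Proof.* A guard of $x$ that is never infected contributes $(1-p)^{n_x}$, and its leaves contribute 1. A guard that is infected must be infected before time $t$, as it is not in $V_{\mathbf i}$. Each of its leaves then contributes $p$ or $1-p$ at its first exposure, and the product of these factors is at most $(1-p)^2$. ∎

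In all our examples, each node of $H\setminus V_{\mathbf i}$ either is $c$ or separates $c$ from a node of $V_{\mathbf i}$. A consistent path from $c$ thus has cost at least $h=|H\setminus V_{\mathbf i}|$. Call it *tight* if its cost equals $h$.

In a tight path, $y_R$ is first infected at time $t$. So $y_{R-1}$ is infected at time $t-1$ and at no other time. Continuing backward, $c$ is infected only at time $t-R$. Therefore **a tight path has $t=R$, and $c$ is infected only at time 0.**

Other consistent paths from $c$ have probability at most $(1-p)^{N(h+1)}$. If $G_0$ is fixed and admits a tight path, then that path has probability $K(1-p)^{Nh}$ in $G_N$. Here and below, $K$ denotes a positive constant independent of $N$. In this situation $M(c)$ is attained by a tight path for all large $N$.

### B. Proof of Theorem 2

Suppose that (4) holds. Then (1) holds and $\lambda\le1$. In the SIS model we also have
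$$\frac{\lambda q}{1-p}=\max\Big\{q,\frac{p(1-q)}{1-p}\Big\}\le1.$$
So $\delta\le1$, and Theorem 1 gives (b). Clearly (b) implies (c). It remains to show that (c) fails if either inequality in (4) fails. In both cases $q<1$.

**Case 1: $p(1-q)>1-p$.** Take $R=3$. Add a second path $c,a,b,e$ and a set $A$ of $N$ leaves at $b$. Let $V_{\mathbf i}=\{y_3,e\}$ and $H=\{c,y_1,y_2,y_3\}$, so that $h=3$.

In a tight path, $b$ is infected at time 2 and each node of $A$ contributes $1-p$. Hence $M(c)\le(1-p)^{4N}$. On the other hand, the path
$$\{a\},\quad\{a,c\},\quad\{y_1,b\},\quad\{y_2,e\}\cup A,\quad\{y_3,e\}$$
has probability $K\,[p(1-q)]^N(1-p)^{3N}$. So $M(a)>M(c)$ for large $N$.

**Case 2: $r(1-q)>q$.** Choose $n\ge2$ such that
$$\Gamma=q^2(1-p)^3\Big(\frac{r(1-q)}q\Big)^n>1.$$
Take $R=n+2$ and add a second path $c,x_1,\dots,x_{n+2}$. For $1\le j\le n$, attach to $x_j$ a side path of $n+1-j$ nodes, whose first node is $z_j$. Let $V_{\mathbf i}$ consist of $y_R$, $x_{n+2}$ and the last nodes of the side paths. Let $H$ consist of $c$, the $y_k$ and all nodes of the side paths.

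A tight path exists. Infect each node of the two main paths at the time equal to its distance from $c$, keep $x_1,\dots,x_n$ infected for one further slot, and infect each side node at distance $k$ from $c$ at time $k+1$ only.

For large $N$, let $X$ be a tight path with $P_c(X)=M(c)$. Since $t=R$, each $x_j$ is first infected at time $j$. The backward argument used for the $y_k$ shows that $z_j$ is first infected at time $j+2$. Hence $x_j\in X_{j+1}$ for $j\le n$.

We modify $X$ so that it starts from $x_1$ at time $-1$. Remove $x_j$ from $X_j$ for $1\le j\le n$, and add $x_j$ to $X_{j-1}$ for $1\le j\le n+1$. The factors change as follows.

- Node $c$ gains the factor $p$. Its exposure at time 2 is unchanged, because $y_1\in X_1$.
- For $x_1$, the factor $pq$ becomes $q(1-q)r$.
- For $x_2,\dots,x_n$, the factor $pq$ becomes $p(1-q)r$.
- Node $x_{n+1}$ gains the factor $q$.
- Each of $x_2$, $z_1$ and $x_{n+2}$ gains one factor $1-p$. For $z_2,\dots,z_n$, one factor $1-p$ merely occurs a slot earlier.

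No other factor changes. In the SIS model, the reinfection of $x_j$ at time $j+1$ is possible because $x_{j+1}$ is now infected at time $j$. The new path is consistent and has probability $\Gamma M(c)>M(c)$.

To obtain an infinite tree, attach an infinite ray to every leaf of $G_N$. These leaves are $x_{n+2}$ and the leaves of the guards. Lemma D.1, the probability of the tight path exhibited above, and the ratio $\Gamma$ are all unaffected. ∎

### C. Proof of Theorem 3

Sufficiency follows from Theorem 1, since (4) implies Assumption 2 as shown above.

For necessity, we recall the standard fact that a graph that is not a block graph has an induced cycle of length at least four or an induced diamond ($K_4$ minus an edge). To see this, take a shortest cycle whose nodes do not form a clique. If it has a chord, the chord splits it into two cycles that span cliques. The ends of the chord and two non-adjacent nodes then form a diamond.

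By the closure properties of $\mathcal G$, it suffices to give counterexamples obtained by attaching finite trees to these graphs. We use the SIR model with $p=1/2$ and $q=3/4$, which satisfies (4).

**Cycles.** Let the cycle be $c,z_1,\dots,z_{n-1}$ with $n\ge4$. Take $R=2$, $V_{\mathbf i}=\{y_2,z_2,z_{n-1}\}$ and $H=\{c,y_1,y_2,z_{n-1}\}$, so that $h=2$.

In a tight path, $z_{n-1}$ would be first infected at time 2, while $c\notin X_1$. This requires $z_{n-2}\in X_1$, which is impossible because $d(c,z_{n-2})=2$. Hence $M(c)\le(1-p)^{3N}$.

Starting from $z_1$, let the infected set grow to $A=\{z_1,\dots,z_{n-2}\}$, and continue with $A\cup\{c\}$, $A\cup\{y_1\}$ and $V_{\mathbf i}$. This path has probability $K(1-p)^{2N}$, so $M(z_1)>M(c)$ for large $N$.

**The diamond.** Let its nodes be $c,a,a',b$, with $c$ and $b$ non-adjacent, and attach a leaf $e$ to $b$. Take $R=3$, $V_{\mathbf i}=\{y_3,e\}$ and $H=\{c,y_1,y_2,y_3\}$. The path $\{c\},\{y_1,a\},\{y_2,b\},V_{\mathbf i}$ is tight, so for large $N$ a tight path $X$ attains $M(c)$.

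By symmetry we may assume that $a\in X_1$, and necessarily $b\in X_2$. Each of $a$ and $b$ contributes at most $p(1-q)=1/8$, and $e$ contributes $1/2$. Node $a'$ contributes $(1-p)^3=1/8$ if it is never infected, and at most $p(1-q)=1/8$ otherwise. These four nodes together contribute at most $2^{-10}$.

Now start from $a$ at time $-1$. Let $a$ be infected only at time $-1$, $b$ only at time 0, $e$ at times 1, 2 and 3, and $a'$ never. Let all other nodes follow $X$. The infection of $c$ and the nodes $a,a',b,e$ contribute
$$p\cdot(1-q)\cdot(1-p)^2\cdot p(1-q)\cdot pq^2=\tfrac98\cdot2^{-10}.$$
All other factors are those of $X$, so $M(a)>M(c)$. ∎

### D. Proof of Proposition 3

Take $R=3$ and add a second path $c,a,b,e$. Let $V_{\mathbf i}=\{y_3,a,e\}$ and $H=\{c,y_1,y_2,y_3,a\}$.

In a consistent path from $c$, each of $c,y_1,y_2,a$ is infected before time $t$, so the cost is at least 4. If the cost is 4, the backward argument along the $y_k$ gives $t=3$. Then $a\in X_1\cap X_3$ and $a\notin X_2$. This is impossible, since a recovered node must become healthy before it is infected again. Hence $M(c)\le(1-p)^{5N}$.

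Consider the path with infected sets
$$\{a\},\quad\{c,b\},\quad\{y_1,b\},\quad\{y_2,b\},\quad\{y_3,a,e\},$$
in which each recovered node becomes healthy at the first opportunity. It has probability $K(1-p)^{4N}$, so $M(a)>M(c)$ for large $N$. ∎

## Appendix E: Proof of Proposition 4

Let $c$ be a neighbor of $u$, and let $U$ be the component of $G-c$ that contains $u$. Choose $R$ with
$$(1-\alpha)^R\le\alpha(1-q)(1-\beta)^2.$$
Let $V_{\mathbf i}$ consist of $c$ and one node at distance $R$ from $c$ in each of the other two components. Then $c$ is the only Jordan center, and $M(c)>0$.

Let $X$ be a consistent path from $c$. Its elapsed time is at least $R$, and $c$ is infected throughout. We construct a path that starts from $u$ at time $-1$, infects $c$ at time 0 with probability $\beta$, and follows $X$ outside $U$.

Suppose that $u$ is never infected in $X$. Then $U$ contributes at most $(1-\alpha)^R$ to $P_c(X)$. In the new path, let $u$ recover at once without infecting its two neighbors in $U$. The contribution of $U$ becomes $(1-q)(1-\beta)^2$.

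Suppose instead that $u$ is infected in $X$. Then $U$ contributes at most $\alpha P'$, where $P'$ is the probability of the evolution in $U$ after $u$ is infected. This evolution does not depend on $c$, and it ends with $u$ recovered and no node of $U$ infected. Replay it from time $-1$. All subsequent factors in $U$ equal 1, so $U$ contributes $P'$.

In both cases the new path is consistent and has probability at least $(\beta/\alpha)P_c(X)$. Hence $M(u)\ge(\beta/\alpha)M(c)>M(c)$. ∎
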